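\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\wt}{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{The Spectrum of one-hidden-layer Neural Networks\\ via Three Scalar Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the quartic self-consistent equation for the random feature matrix \(M=\frac1mYY^\ast\), \(Y=f(WX/\sqrt{n_0})\), in the quantitative form of Piccolo and Schr\"oder. The entries of \(W\) and \(X\) are i.i.d.\ with finite moments, and the error is polynomially small down to \(\Im z=n_1^{-1/4+\epsilon}\). The proof rests on one estimate for bilinear forms in a single row or column of \(Y\). It gives three scalar relations, from which the equation follows by elimination. We use no moment or cumulant expansion and no limit theorem from random matrix theory. The same relations cover an additive bias. There they confirm the outlier found by Piccolo and Schr\"oder, but show that their quartic equation must in general be replaced by a system averaged over the bias.
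\end{abstract}

\section{Introduction}
A neural network with one hidden layer maps a data matrix \(X\in\mathbb R^{n_0\times m}\) to the features \(Y=f(WX/\sqrt{n_0})\), where \(W\in\mathbb R^{n_1\times n_0}\) contains the weights and \(f\) acts on each entry. If only the output layer is trained, by ridge regression, then the training error is a function of the resolvent of \(\frac1mY^\ast Y\). One is thus led to study the singular values of \(Y\) when all three dimensions are large and comparable.

For Gaussian \(W\) and \(X\), Pennington and Worah~\cite{PW} found that the limiting Stieltjes transform solves a quartic equation. Benigni and P\'ech\'e~\cite{BP} proved this for light-tailed i.i.d.\ entries and analytic \(f\), and Dabo and Male~\cite{DM} allowed variance profiles for odd polynomials \(f\). These proofs enumerate graphs. Piccolo and Schr\"oder~\cite{PS} stated a version with a polynomial error bound, assuming only finite moments. They compute joint cumulants of all orders of the entries of \(Y\), identify the cycles as the leading terms, and resum an infinite expansion of the resolvent.

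A second approach conditions on one factor, so that \(Y\) has independent columns. When the other factor is Gaussian and \(f\) is Lipschitz, quadratic forms in a column concentrate, as shown by Louart, Liao and Couillet~\cite{LLC}. One can then expand the covariance of a column entry by entry, as in Fan and Wang~\cite{FW}, and combine the Marchenko--Pastur theorem with its version for dependent coordinates~\cite{BZ}. Recently, Fan, Ma, Paquette and Wang~\cite{FMPW} and Ma and Misiakiewicz~\cite{MaMi} proved optimal local laws under concentration of quadratic forms. The hypothesis is verified in~\cite{FMPW} for random features with independent inputs and a restricted class of activations. These local laws are much finer than the result considered here, and their proofs are correspondingly long.

Our proof belongs to the second approach and shortens it in two places. First, we never compute the covariance of a non-Gaussian column. Three derivative bounds on a whole bilinear form show both that it concentrates and that its mean is the Gaussian one. Second, we apply this estimate to rows as well as columns. The equations then close on scalars, so we need neither a Marchenko--Pastur theorem nor a deterministic equivalent and its stability analysis.

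Several ingredients are borrowed. Separating the linear Hermite component of \(f\) in a resolvent argument goes back to Cheng and Singer~\cite{CS}. Removing both rows and columns is used for Gaussian and spherical random features in~\cite{HMRT,MM}. Lindeberg replacement was applied to Stieltjes transforms by Chatterjee~\cite{Ch}, and to kernel matrices by Do and Vu~\cite{DV}. The auxiliary trace \(r\) below appears in Adlam, Levinson and Pennington~\cite{ALP}, and the factorised form of the quartic in~\cite{BP}.

Section~\ref{sec:model} states the results and Section~\ref{sec:outline} the intermediate steps. The main theorem is proved in Appendix~\ref{app:main}, using one standard lemma proved in Appendix~\ref{app:aux}. Appendices~\ref{app:bias} and~\ref{app:general}, on the bias and on activation functions of unrestricted growth, are not needed for it.

\section{Model and main results}\label{sec:model}
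Let \(W\in\mathbb R^{n_1\times n_0}\) and \(X\in\mathbb R^{n_0\times m}\) be independent. Each has i.i.d.\ centred entries, drawn from a fixed law with finite moments of all orders. We take both variances to be one; general variances \(\sigma_w^2,\sigma_x^2\) are recovered by replacing \(f\) with \(f(\sigma_w\sigma_x\,\cdot)\). The dimensions are indexed by \(n_1\to\infty\), and
\[
\phi:=\frac{n_0}{m}\to\phi_\infty\in(0,\infty),\qquad \psi:=\frac{n_0}{n_1}\to\psi_\infty\in(0,\infty),\qquad \gamma:=\frac\phi\psi .
\]
Throughout, \(\zeta\) is a standard Gaussian variable. Let \(f\in C^1(\mathbb R)\) satisfy \(\E f(\zeta)=0\), and suppose that the integrals
\[
\theta_1:=\E f(\zeta)^2,\qquad \theta_2:=\bigl(\E f'(\zeta)\bigr)^2
\]
converge absolutely. For \(\eta:=\Im z>0\) set
\[
Y=f\Bigl(\frac{WX}{\sqrt{n_0}}\Bigr),\qquad M=\frac1mYY^\ast,\qquad G=(M-z)^{-1},\qquad g=\frac1{n_1}\Tr G,
\]
and let \(\mu_{n_1}\) be the empirical eigenvalue distribution of \(M\). The quartic is
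\begin{equation}\label{eq:Q}
\Q(g,z):=s-\Bigl(\theta_1-\frac{\theta_2}{\psi}s\Bigr)p-\frac{\theta_2(\theta_1-\theta_2)}{\psi}p^2,
\qquad s:=1+zg,\quad p:=g(1-\gamma s).
\end{equation}

\begin{thm}\label{thm:limit}
Almost surely, \(\mu_{n_1}\) converges weakly to the unique probability measure \(\mu\) whose Stieltjes transform solves \(\Q=0\) in the upper half-plane, with \((\phi,\psi)=(\phi_\infty,\psi_\infty)\).
\end{thm}

The main theorem is the quantitative version. For it we assume
\begin{equation}\label{eq:growth}
f\in C^3(\mathbb R),\qquad |f'''(x)|\le C_\kappa e^{\kappa x^2}\quad\text{for every }\kappa>0 .
\end{equation}
The lower derivatives then obey bounds of the same form.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:growth}, and let \(0<\epsilon\le\frac14\) and \(0<\delta<2\epsilon\). Almost surely, for all large \(n_1\),
\[
\sup_{\Im z\ge n_1^{-1/4+\epsilon}}\bigl|\Q(g(z),z)\bigr|\le n_1^{-\delta}.
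\]
\end{thm}

\begin{rmk}\label{rmk:compare}
These are Theorems~2.1 and~2.2 of~\cite{PS}, where the second is stated for smooth \(f\) and for some \(\delta,\epsilon>0\). We have made two conventions explicit.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item In~\cite{PS}, \(f\) is cut off at \(|x|\asymp\log n_0\), and the derivative bounds of the resulting function are treated as constants. Its third derivative is polynomially bounded in \(n_0\) only if \(f'''=O(e^{C|x|})\), which~\eqref{eq:growth} allows. Some growth condition is necessary: Appendix~\ref{app:general} gives a smooth \(f\) for which no \(\delta>0\) works. Theorem~\ref{thm:limit} needs no such condition.
\item Theorem~\ref{thm:main} uses the exact ratios \(\phi,\psi\), as does the derivation in~\cite{PS}, because they may converge arbitrarily slowly. If they converge at rate \(O(n_1^{-1/2})\), they can be replaced by their limits.
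\end{enumerate}
\end{rmk}

\subsection{Additive bias case}
Now let \(Y_{ij}=f((WX)_{ij}/\sqrt{n_0}+b_i)\), where the \(b_i\) are independent copies of \(b\sim\mathcal N(0,\sigma_b^2)\), independent of \(W,X\). Define
\[
\omega(b)=\E_\zeta f(\zeta+b),\quad \vartheta(b)=\Var_\zeta f(\zeta+b),\quad \alpha(b)=\bigl(\E_\zeta f'(\zeta+b)\bigr)^2,\quad \beta(b)=\vartheta(b)-\alpha(b).
\]
The parameters used in~\cite{PS} are \(\theta_{1,b}=\E\omega^2\), \(\theta_1=\E\vartheta+\theta_{1,b}\) and \(\theta_2=\E\alpha\). Write \(\mathbb D^+=\{w:|w|\le1,\ \Im w\ge0\}\).

\begin{thm}\label{thm:bias}
Assume~\eqref{eq:growth}. In (a) and (b), \(\gamma\) and \(\psi\) take their limiting values.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Almost surely, \(\mu_{n_1}\) converges weakly to a deterministic probability measure. At \(z=\mathrm i\eta\) with \(\eta\) large, its Stieltjes transform \(g\) is given by the unique solution with \(z\wt g,zr\in\mathbb D^+\) of
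\[
1+z\wt g=\gamma(1+zg),\qquad -zg=\E\frac1{1+\beta\wt g+\alpha r},\qquad r=\wt g\Bigl(1-\frac1\psi\E\frac{\alpha r}{1+\beta\wt g+\alpha r}\Bigr).
\]
\item If \(\theta_1\) is replaced by \(\theta_1-\theta_{1,b}\) in~\eqref{eq:Q}, then this \(g\) satisfies
\[
\Q(g,z)=-z^{-2}\Var\vartheta(b)+O(\eta^{-3}),\qquad z=\mathrm i\eta,\quad\eta\to\infty.
\]
\item The largest eigenvalue of \(M\) is \(n_1\theta_{1,b}+O(\sqrt{n_1})\) in probability. Almost surely all others are at most \(n_1^{o(1)}\).
\end{enumerate}
\end{thm}

\begin{rmk}
Theorem~2.5 of~\cite{PS} asserts the outlier in (c), and also that the expression in (b) vanishes. The latter assertion is false whenever \(\vartheta(b)\) is not constant. For example, \(f(x)=x^2-1-\sigma_b^2\) gives \(\vartheta(b)=2+4b^2\) and \(\Var\vartheta(b)=32\sigma_b^4\). The power counting in~\cite{PS} discards cumulants in which a row index occurs more than twice, but with a bias these can be of order one. For Gaussian weights, equations averaged over the bias as in (a) were obtained in~\cite{ALP}.
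\end{rmk}

\section{Outline of proof of Theorems~\ref{thm:main} and~\ref{thm:bias}}\label{sec:outline}
Put \(n=n_0\). An event has \emph{very high probability} if its complement has probability \(O(n^{-D})\) for every \(D\). We write \(F\prec H\), or \(F=O_\prec(H)\), if for every \(\tau>0\) we have \(|F|\le n^\tau H\) with very high probability, uniformly in all indices and parameters.

Besides textbook facts, we use two general inequalities.
\begin{itemize}[itemsep=0pt]
\item \emph{Efron--Stein in \(L^q\)}~\cite[Theorem~2]{BBLM}. Let \(\bm x\) have independent coordinates, and let \(\bm x^{(k)}\) be obtained by resampling the \(k\)-th one. For \(q\ge2\),
\begin{equation}\label{eq:ES}
\|F(\bm x)-\E F(\bm x)\|_{L^q}\le C_q\Bigl\|\Bigl(\sum_k|F(\bm x^{(k)})-F(\bm x)|^2\Bigr)^{1/2}\Bigr\|_{L^q}.
\end{equation}
\item \emph{Matrix Chernoff}~\cite[Theorem~1.1]{Tr}. For independent positive semidefinite \(N\times N\) matrices with \(\|S_j\|\le L\), and for \(T\ge e^2\|\sum_j\E S_j\|\),
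\begin{equation}\label{eq:chernoff}
\Prob\Bigl(\Bigl\|\sum_jS_j\Bigr\|\ge T\Bigr)\le Ne^{-T/L}.
\end{equation}
\end{itemize}

Let \(U=W/\sqrt n\), with rows \(\bm u_i\), and let \(V=X^\ast/\sqrt n\). The following bounds are standard; a proof is in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:basic}~
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let \(S\) have both dimensions of order \(n\), and columns \(\bm s_j\) that are i.i.d.\ given a \(\sigma\)-field \(\mathcal F\). If \(\bm v^\ast\bm s_1\prec1\) for \(\mathcal F\)-measurable unit vectors \(\bm v\), then \(\|S\|\prec\sqrt n\).
\item We have \(U_{ik}\prec n^{-1/2}\), \(\bm u_i^\ast\bm u_l-\delta_{il}\prec n^{-1/2}\) and \(\|U\|\prec1\). The same holds for \(V\).
\item Let \(\bm u\in\mathbb R^n\) be deterministic with \(\|\bm u\|\le2\) and \(\|\bm u\|_\infty\le n^{-1/3}\). Let \(\bm x\) have independent centred coordinates, with variances at most one and uniformly bounded moments of each order. Then \(\Prob(|\bm u^\ast\bm x|>T)\le Ce^{-cT^2}+C_Dn^{-D}\) for all \(T,D>0\).
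\end{enumerate}
\end{lem}

It costs nothing to give each row its own activation function. So let \(Y_{ij}=f_i((UX)_{ij})\), where the \(f_i\) are deterministic and
\begin{equation}\label{eq:fi}
\E f_i(\zeta)=0,\qquad |f_i^{(d)}(x)|\le C_\kappa n^\kappa e^{\kappa x^2}\quad(0\le d\le3,\ \kappa>0).
\end{equation}
For Theorem~\ref{thm:main}, all \(f_i\) equal \(f\). We split off the linear part:
\[
f_i(x)=a_ix+h_i(x),\qquad a_i=\E\zeta f_i(\zeta)=\E f_i'(\zeta),\qquad \beta_i=\E h_i(\zeta)^2,\qquad \Lambda=\diag(a_i).
\]
Then \(a_i,\beta_i\prec1\), and \(h_i(\zeta)\) is orthogonal to \(1\) and \(\zeta\).

\begin{prop}[Bilinear forms]\label{prop:forms}
Let \(\bm x\) be a column of \(X\), and set \(\bm y=(f_i(\bm u_i^\ast\bm x))_i\) and \(\bm h=(h_i(\bm u_i^\ast\bm x))_i\). Let \(A\) be a complex matrix of the appropriate size and \(\bm v\) a real vector, with \((W,A,\bm v)\) independent of \(\bm x\). Then
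\begin{align}
\bm h^\ast A\bm y&=\textstyle\sum_i\beta_iA_{ii}+O_\prec(\sqrt n\|A\|),\label{eq:hy}\\
\bm x^\ast A\bm y&=\Tr(A\Lambda U)+O_\prec(\sqrt n\|A\|),\label{eq:xy}\\
\bm v^\ast\bm y&=O_\prec(\|\bm v\|).\label{eq:vy}
\end{align}
\end{prop}

By~\eqref{eq:vy} and Lemma~\ref{lem:basic}(i) with \(\mathcal F=\sigma(W)\), we have \(\|Y\|\prec\sqrt n\), that is, \(\|M\|\prec1\). Now define
\[
\wt G=\Bigl(\frac{Y^\ast Y}m-z\Bigr)^{-1},\quad \wt g=\frac{\Tr\wt G}m,\quad r=\frac{\Tr(\wt GVV^\ast)}m,\quad t_i=\frac{(\Lambda WV^\ast\wt GY^\ast)_{ii}}m,\quad t=\frac1{n_1}\sum_it_i .
\]
Thus \(t\) is the part of \(s=\Tr(Y\wt GY^\ast)/(n_1m)\) that comes from the linear part of the left factor \(Y\). Since \(YY^\ast\) and \(Y^\ast Y\) share their nonzero eigenvalues, \(1+z\wt g=\gamma s\), and hence \(p=-zg\wt g\).

\begin{prop}[Three relations]\label{prop:three}
With \(\Psi=n^{-1/2}\eta^{-1}\),
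\begin{align}
1+zG_{ii}-t_i&=-zG_{ii}\bigl(\beta_i\wt g+O_\prec(\Psi)\bigr),\label{eq:R1}\\
t_i&=-zG_{ii}\bigl(a_i^2r+O_\prec(\Psi)\bigr),\label{eq:R2}\\
r&=\wt g\,(1-t/\psi)+O_\prec(\Psi+\Psi/\eta).\label{eq:R3}
\end{align}
\end{prop}

Without bias, \(a_i^2=\alpha:=\theta_2\) and \(\beta_i=\beta:=\theta_1-\theta_2\). Averaging over \(i\) and substituting for \(r\) gives
\[
s-t\approx\beta p,\qquad t\approx\alpha p\,(1-t/\psi).
\]
Eliminating \(t\) gives the quartic equation, because
\begin{equation}\label{eq:factor}
\Q=(s-\beta p)(1+\alpha p/\psi)-\alpha p .
\end{equation}
With a bias, we instead solve~\eqref{eq:R1} and~\eqref{eq:R2} for \(G_{ii}\) before averaging.

\section{Conclusion}
The quartic equation follows from two identities for a row of \(Y\) and one for a column. The only exact Gaussian computation involves two coordinates at a time. The argument also shows when a polynomial equation should be expected: the coefficients \(a_i^2\) and \(\beta_i\) can be taken out of the average if they are the same in every row, and a random bias destroys this property.

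\begin{thebibliography}{99}\small
\bibitem{ALP} B.~Adlam, J.~Levinson and J.~Pennington, \emph{A random matrix perspective on mixtures of nonlinearities in high dimensions}, arXiv:1912.00827.
\bibitem{BZ} Z.~Bai and W.~Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica 18 (2008).
\bibitem{BP} L.~Benigni and S.~P\'ech\'e, \emph{Eigenvalue distribution of some nonlinear models of random matrices}, Electron. J. Probab. 26 (2021).
\bibitem{BBLM} S.~Boucheron, O.~Bousquet, G.~Lugosi and P.~Massart, \emph{Moment inequalities for functions of independent random variables}, Ann. Probab. 33 (2005), 514--560.
\bibitem{Ch} S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. 34 (2006).
\bibitem{CS} X.~Cheng and A.~Singer, \emph{The spectrum of random inner-product kernel matrices}, Random Matrices Theory Appl. 2 (2013).
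\bibitem{DM} I.~Dabo and C.~Male, \emph{A traffic approach for profiled Pennington--Worah matrices}, arXiv:2409.13433.
\bibitem{DV} Y.~Do and V.~Vu, \emph{The spectrum of random kernel matrices: universality results for rough and varying kernels}, Random Matrices Theory Appl. 2 (2013).
\bibitem{FMPW} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.
\bibitem{FW} Z.~Fan and Z.~Wang, \emph{Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks}, NeurIPS 2020.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J.~Tibshirani, \emph{Surprises in high-dimensional ridgeless least squares interpolation}, Ann. Statist. 50 (2022).
\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet, \emph{A random matrix approach to neural networks}, Ann. Appl. Probab. 28 (2018).
\bibitem{MaMi} R.~Ma and T.~Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440.
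\bibitem{MM} S.~Mei and A.~Montanari, \emph{The generalization error of random features regression: precise asymptotics and the double descent curve}, Comm. Pure Appl. Math. 75 (2022).
\bibitem{PW} J.~Pennington and P.~Worah, \emph{Nonlinear random matrix theory for deep learning}, NeurIPS 2017.
\bibitem{PS} V.~Piccolo and D.~Schr\"oder, \emph{Analysis of one-hidden-layer neural networks via the resolvent method}, NeurIPS 2021, arXiv:2105.05115.
\bibitem{Tr} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Derivation of the self-consistent equation}\label{app:derive}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
\emph{Removing a row.} Let \(\bm w\) and \(\bm y\) be the \(i\)-th rows of \(W\) and \(Y\), written as columns. Then \(\bm y=f_i(V\bm w)=a_iV\bm w+\bm h\), where \(\bm h=h_i(V\bm w)\). The matrix \(\wt G'=((Y^\ast Y-\bm y\bm y^\ast)/m-z)^{-1}\) does not depend on \(\bm w\). We have \(\bm y^\ast\wt G\bm y/m=(MG)_{ii}=1+zG_{ii}\), so the resolvent identity gives
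\[
\wt G\bm y=\wt G'\bm y\,\bigl(1-\bm y^\ast\wt G\bm y/m\bigr)=-zG_{ii}\,\wt G'\bm y .
\]
Multiplying on the left by \(\bm h^\ast/m\) and by \(a_i\bm w^\ast V^\ast/m\), we obtain
\[
1+zG_{ii}-t_i=-zG_{ii}\,\frac{\bm h^\ast\wt G'\bm y}m,\qquad t_i=-zG_{ii}\,\frac{a_i\bm w^\ast V^\ast\wt G'\bm y}m .
\]
Apply Proposition~\ref{prop:forms} with \((V,\bm w)\) in place of \((U,\bm x)\) and with all \(m\) functions equal to \(f_i\). Up to \(O_\prec(\Psi)\), the two fractions are \(\beta_i\Tr\wt G'/m\) and \(a_i^2\Tr(V^\ast\wt G'V)/m\). Since \(\wt G-\wt G'\) has rank at most one and norm at most \(2/\eta\), dropping the primes costs \(O_\prec(1/(n\eta))\). This proves~\eqref{eq:R1} and~\eqref{eq:R2}.

\emph{Removing a column.} Now let \(\bm x\) and \(\bm y\) be the \(j\)-th columns of \(X\) and \(Y\). Delete the \(j\)-th column of \(Y\) and the \(j\)-th row of \(V\) to get \(Y'\) and \(V'\), and put \(G'=(Y'Y'^\ast/m-z)^{-1}\). List the index \(j\) first. By block inversion, the \(j\)-th row of \(\wt G\) is \(\wt G_{jj}\,(1,\,-\bm y^\ast G'Y'/m)\). The \(j\)-th column of \(VV^\ast\) is \((\|\bm x\|^2/n,\,V'\bm x/\sqrt n)\). As \(G'\) is symmetric,
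\[
(\wt GVV^\ast)_{jj}=\wt G_{jj}\Bigl(\frac{\|\bm x\|^2}n-\frac{\bm x^\ast A\bm y}{m\sqrt n}\Bigr),\qquad A:=V'^\ast Y'^\ast G'.
\]
The matrix \(A\) does not depend on \(\bm x\). It differs from \(V^\ast Y^\ast G=V^\ast\wt GY^\ast\) by a matrix of rank at most two, and both have norm \(O_\prec(\sqrt n/\eta)\). So~\eqref{eq:xy} gives
\[
\frac{\bm x^\ast A\bm y}{m\sqrt n}=\frac{\Tr(V^\ast\wt GY^\ast\Lambda W)}{mn}+O_\prec(\Psi)=\frac t\psi+O_\prec(\Psi).
\]
Finally, \(\|\bm x\|^2/n=1+O_\prec(n^{-1/2})\) and \(|\wt G_{jj}|\le1/\eta\). Averaging over \(j\) proves~\eqref{eq:R3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\Phi=n^{-1/2}(1+\eta^{-2})\), which is \(O(n^{-2\epsilon})\) in the stated domain. Denote the errors in the averaged relations by
\[
e_1=s-t-\beta p,\qquad e_2=t+\alpha zgr,\qquad e_3=r-\wt g(1-t/\psi).
\]
By~\eqref{eq:factor} and \(p=-zg\wt g\), we have the exact identity
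\[
\Q=e_1(1+\alpha p/\psi)+e_2-\alpha(s-1)e_3 .
\]
Proposition~\ref{prop:three} gives \(e_1,e_2\prec\|zG\|\Psi\) and \(e_3\prec\Phi\). Moreover,
\[
\|zG\|=\|MG-1\|\prec1+\eta^{-1},\qquad \|zG\|\,|p|\le\frac{|zp|}\eta=\frac{|s-1|\,|1-\gamma s|}\eta .
\]
Therefore \(e_1,e_2\prec\Phi\) and
\begin{equation}\label{eq:apriori}
\Q\prec\Phi\,(1+|s|)^2 .
\end{equation}

We claim that \(\Q\prec\Phi\). If \(\alpha=0\), this holds because \(\Q=e_1+e_2\). If \(\alpha>0\), it suffices to show \(s\prec1\). Suppose that \(|s|\ge C_0(1+|z|)\) for a large constant \(C_0\). Then \(|p|\ge\gamma|s|^2/(4|z|)\ge\gamma C_0|s|/4\). Hence \(|s-\beta p|\ge|s|\), trivially so if \(\beta=0\), and \(|1+\alpha p/\psi|\ge\alpha|p|/(2\psi)\). By~\eqref{eq:factor},
\[
|\Q|\ge\alpha|p|\Bigl(\frac{|s|}{2\psi}-1\Bigr)\ge(1+|s|)^2 .
\]
By~\eqref{eq:apriori}, with very high probability this does not happen, so \(|s|\le C_0(1+|z|)\). Also, \(|s|\le\|MG\|\le1\) when \(|z|\ge2\|M\|\). Thus \(|s|\le C_0(1+2\|M\|)\prec1\), and the claim follows.

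On the part of the domain with \(|z|\le n\), the function \(z\mapsto\Q(g(z),z)\) has a deterministic Lipschitz constant \(n^{O(1)}\). A union bound over a grid makes the estimate simultaneous in these \(z\). For \(|z|>n\), the event \(\|M\|\le\sqrt n\) gives \(s,p=O(n^{-1/2})\), and so \(\Q=O(n^{-1/2})\). The Borel--Cantelli lemma completes the proof.
\end{proof}

Changing \(\phi\) and \(\psi\) by \(O(n^{-1/2})\) changes \(\Q\) by \(O_\prec(\Phi)\). To see this, use \(|g|\le1/\eta\), together with \(s\prec1\) if \(\alpha>0\) and \(s\prec1+\eta^{-1}\) if \(\alpha=0\). This justifies Remark~\ref{rmk:compare}(ii).

\begin{proof}[Proof of Theorem~\ref{thm:limit} under~\eqref{eq:growth}]
For each column, Proposition~\ref{prop:forms} gives
\begin{equation}\label{eq:tight}
\|\bm y\|^2=\bm h^\ast\bm y+\bm x^\ast U^\ast\Lambda\bm y=\sum_i(\beta_i+a_i^2)+O_\prec(\sqrt n).
\end{equation}
So almost surely \(\Tr M/n_1\to\theta_1\), and the measures \(\mu_{n_1}\) are tight. Every limit point has mean at most \(\theta_1\), and solves \(\Q=0\) by Theorem~\ref{thm:main}.

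For any probability measure, \(|s|\le1\) at \(z=\mathrm i\eta\). Since \(p=(s-1)(1-\gamma s)/z\), the equation \(\Q=0\) says that \(s\) is a fixed point of a polynomial of degree at most four with coefficients \(O(1/\eta)\). For large \(\eta\) this polynomial has Lipschitz constant less than one on the unit disc, so it has at most one fixed point there. By analyticity, this determines the measure.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:forms}}\label{app:forms}
Normalise \(\|A\|=\|\bm v\|=1\). All three claims evaluate, up to \(O_\prec(\sqrt n)\), a form
\[
F(\bm x)=\bm\ell(\bm x)^\ast A\,\bm y(\bm x),\qquad \bm\ell\in\{\bm h,\ \bm x,\ \sqrt n\,\bm v\},
\]
with \(A\) the identity in the last case. We condition on \((W,A,\bm v)\). By Lemma~\ref{lem:basic}(ii), we may assume
\begin{equation}\label{eq:good}
\tfrac12\le\|\bm u_i\|\le2,\qquad \|\bm u_i\|_\infty\le n^{-1/3}\qquad\text{for all }i.
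\end{equation}
Below, \(K\ge1\) denotes a function of \(W\) with \(K\prec1\), which may change from line to line.

\emph{Derivative bounds.} Given \(D\), let \(R=L\sqrt{\log n}\) with \(L\ge2\) large. By Lemma~\ref{lem:basic}(iii), \(\max_i|\bm u_i^\ast\bm x|\le R\) with probability \(1-O(n^{-D})\). We may therefore define \(F\) using \(\bar f_i=f_i\chi(\cdot/R)\) and \(\bar h_i=h_i\chi(\cdot/R)\), where \(\chi\) is smooth and \(\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}\). By~\eqref{eq:fi}, these functions and their first three derivatives are bounded by \(K\).

The Jacobian of \(\bm y\) is \(\diag(\bar f_i'(\bm u_i^\ast\bm x))\,U\), which has norm at most \(K\). Also,
\[
\|\partial_k^d\bm y\|=\bigl\|\bigl(\bar f_i^{(d)}(\bm u_i^\ast\bm x)\,U_{ik}^d\bigr)_i\bigr\|\le Kn^{(1-d)/2},\qquad 0\le d\le3 .
\]
Each choice of \(\bm\ell\) obeys the same bounds, except that \(\|\bm\ell\|\le K\sqrt n+\|\bm x\|\). The product rule gives, for every \(\bm x\in\mathbb R^n\),
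\begin{equation}\label{eq:deriv}
\|\nabla F\|+\sqrt n\,|\partial_k^2F|+n\,|\partial_k^3F|\le K(\sqrt n+\|\bm x\|).
\end{equation}

\emph{Concentration.} Let \(\bm x'\) be an independent copy of \(\bm x\) and \(\Delta_k=x_k'-x_k\). Taylor's formula and the first two bounds in~\eqref{eq:deriv} give
\[
\Bigl(\sum_k|F(\bm x^{(k)})-F(\bm x)|^2\Bigr)^{1/2}\le K\bigl(\sqrt n+\|\bm x\|+\|\bm x'\|\bigr)\max_k\bigl(|\Delta_k|+\Delta_k^2\bigr).
\]
For each fixed \(q\), the right side has \(L^q\) norm at most \(Kn^{1/2+o(1)}\). By~\eqref{eq:ES} and Markov's inequality, \(F-\E F\prec\sqrt n\).

\emph{Replacement.} Replace the coordinates of \(\bm x\), one at a time, by those of an independent standard Gaussian vector \(\bm\xi\). At step \(k\), expand to second order in the \(k\)-th coordinate around zero. The first two moments agree, so by the last bound in~\eqref{eq:deriv} the expectation changes by at most
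\[
\frac Kn\,\E\bigl[(|x_k|^3+|\xi_k|^3)(\sqrt n+\|\bm x\|+\|\bm\xi\|)\bigr]\le Kn^{-1/2}.
\]
Summing over \(k\) gives \(|\E F(\bm x)-\E F(\bm\xi)|\le K\sqrt n\).

\emph{The Gaussian mean.} Let \(\hat U\) have rows \(\hat{\bm u}_i=\bm u_i/\|\bm u_i\|\), so that \(\zeta_i=\hat{\bm u}_i^\ast\bm\xi\) is standard Gaussian. Then
\[
\|\bar f_i(\bm u_i^\ast\bm\xi)-f_i(\zeta_i)\|_{L^2}\le K\bigl|\|\bm u_i\|-1\bigr|+\|f_i(\zeta)\|_{L^4}\,\Prob(|\zeta|>R)^{1/4}\le Kn^{-1/2},
\]
and likewise for \(h_i\). By Cauchy--Schwarz, taking \(y_i=f_i(\zeta_i)\) and \(\bm h=(h_i(\zeta_i))_i\) changes \(\E F(\bm\xi)\) by at most \(K\sqrt n\).

Now \(\E\bm y=0\), which proves~\eqref{eq:vy}. Next, \(\E\bm\xi f_i(\zeta_i)=a_i\hat{\bm u}_i\), so \(\E\bm\xi^\ast A\bm y=\Tr(A\Lambda\hat U)\). Since \(\|\hat U-U\|\le Kn^{-1/2}\), this proves~\eqref{eq:xy}.

Finally, the orthonormal Hermite polynomials satisfy \(\E H_d(\zeta_i)H_{d'}(\zeta_l)=\delta_{dd'}(\hat{\bm u}_i^\ast\hat{\bm u}_l)^d\), and \(h_i\) contains only degrees \(d\ge2\). Hence
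\[
\E h_i(\zeta_i)f_i(\zeta_i)=\beta_i,\qquad |\E h_i(\zeta_i)f_l(\zeta_l)|\le(\hat{\bm u}_i^\ast\hat{\bm u}_l)^2\sqrt{\beta_i\beta_l}\le\frac Kn\quad(i\ne l).
\]
As \(\sum_{i,l}|A_{il}|\le n_1^{3/2}\), the off-diagonal terms contribute at most \(K\sqrt n\). This proves~\eqref{eq:hy}.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
Set \(f_i=f(\cdot+b_i)-\omega(b_i)\). For every small \(\kappa>0\) and \(d\le3\),
\begin{equation}\label{eq:envelope}
|f_i^{(d)}(x)|\le C_\kappa e^{\kappa b_i^2}e^{\kappa x^2}.
\end{equation}
For each \(D\), we have \(\max_i|b_i|\le C_D\sqrt{\log n}\) with probability \(1-O(n^{-D})\), and on this event~\eqref{eq:fi} holds. Conditioning on the biases, we may thus apply Section~\ref{sec:outline} to
\[
Y^\circ=Y-\bm\omega\bm 1^\ast,\qquad \bm\omega=(\omega(b_i))_i .
\]

\emph{(a)} A perturbation of rank one does not affect the limiting measure, so we work with \(Y^\circ\). Its spectral measures are almost surely tight by~\eqref{eq:tight}.

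Fix \(z=\mathrm i\eta\), and put \(\bm q=(q_1,q_2)=(z\wt g,zr)\) and \(w(b)=\beta(b)q_1+\alpha(b)q_2\). Since \(z/(\lambda-z)\in\mathbb D^+\) for \(\lambda\ge0\), we have \(q_1\in\mathbb D^+\) and \(q_2\in\frac1m\Tr(VV^\ast)\,\mathbb D^+\), where \(\frac1m\Tr(VV^\ast)\to1\) almost surely. In particular \(|z+w|\ge\eta\). Adding~\eqref{eq:R1} and~\eqref{eq:R2}, and then using~\eqref{eq:R2} again, we find
\[
G_{ii}=-\frac1{z+w(b_i)}+O_\prec(n^{-1/2}),\qquad t_i=\frac{\alpha(b_i)q_2}{z+w(b_i)}+O_\prec(n^{-1/2}).
\]
Define a map \(T=(T_1,T_2)\) on \((2\mathbb D^+)^2\), with the limiting ratios, by
\[
T_1(\bm q)=-1+\gamma\,\E\frac w{z+w},\qquad T_2(\bm q)=T_1(\bm q)\Bigl(1-\frac1\psi\E\frac{\alpha q_2}{z+w}\Bigr).
\]
Let \(T^{(n)}\) be the same map with the exact ratios and with the empirical average over the \(b_i\). By \(q_1=-1+\gamma s\) and~\eqref{eq:R3}, we have \(\bm q=T^{(n)}(\bm q)+O_\prec(n^{-1/2})\).

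All moments of \(\vartheta(b)\) are finite. So almost surely the maps \(T^{(n)}\) are uniformly Lipschitz and converge to \(T\) on a countable dense set, hence uniformly. Every limit point of \(\bm q\) is therefore a fixed point of \(T\) in \((\mathbb D^+)^2\). Differentiating and using \(|z+w|\ge\eta\) shows that \(T\) has Lipschitz constant \(O(1/\eta)\), so the fixed point is unique for large \(\eta\). The equation \(\bm q=T(\bm q)\) is the stated system. Convergence for all large rational \(\eta\), together with tightness, proves (a).

\emph{(b)} The fixed point satisfies \(q_1,q_2=-1+O(1/\eta)\). Inserting this into \(T\) gives
\[
q_1=-1-\frac{\gamma\E\vartheta}z+O(\eta^{-2}),\qquad q_2=-1-\frac{\gamma\E\vartheta+\theta_2/\psi}z+O(\eta^{-2}).
\]
Since \(s=\E w/z-\E w^2/z^2+O(\eta^{-3})\) and \(p=(s-1)(1-\gamma s)/z\), we get, up to \(O(\eta^{-3})\),
\[
s=-\frac{\E\vartheta}z-\frac{\E\vartheta^2+\gamma(\E\vartheta)^2+\theta_2^2/\psi}{z^2},\qquad p=-\frac1z-\frac{(1+\gamma)\E\vartheta}{z^2}.
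\]
Substituting into~\eqref{eq:Q}, with \(\E\vartheta\) in place of \(\theta_1\), leaves \(((\E\vartheta)^2-\E\vartheta^2)/z^2+O(\eta^{-3})\).

\emph{(c)} With \(\bm c=Y^\circ\bm 1/m\),
\[
M=(\bm\omega+\bm c)(\bm\omega+\bm c)^\ast+\frac1mY^\circ\Bigl(1-\frac{\bm 1\bm 1^\ast}m\Bigr)(Y^\circ)^\ast .
\]
The last term has norm \(O_\prec(1)\). Thus the top eigenvalue is \(\|\bm\omega+\bm c\|^2+O_\prec(1)\), and the others are \(O_\prec(1)\). By Chebyshev's inequality, \(\|\bm\omega\|^2=n_1\theta_{1,b}+O(\sqrt n)\) in probability. It remains to show that \(\|\bm c\|\) is bounded in probability.

Assume~\eqref{eq:good} and replace \(f_i\) by \(\bar f_i\) as in Appendix~\ref{app:forms}. By~\eqref{eq:envelope} and Lemma~\ref{lem:basic}(iii), \(\|\bar f_i^{(d)}(\bm u_i^\ast\bm x)\|_{L^2}\le Ce^{\kappa b_i^2}\) for every \(\bm x\) allowed in that lemma. We may thus repeat the replacement step for the scalar \(\bar f_i(\bm u_i^\ast\bm x)\), using the integral form of the remainder and Cauchy--Schwarz. Since \(\E f_i(\zeta)=0\), this gives
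\[
|\E_{\bm x}\bar f_i(\bm u_i^\ast\bm x)|\le Ce^{\kappa b_i^2}\Bigl(\sum_k|U_{ik}|^3+\bigl|\|\bm u_i\|-1\bigr|+n^{-1/2}\Bigr).
\]
For small \(\kappa\), the right side has mean square \(O(1/n)\). Given \(W\) and the biases, the variance of \(c_i\) is at most \(Ce^{2\kappa b_i^2}/m\). Summing over \(i\) and applying Markov's inequality finishes the proof.\qed

\section{Proofs of auxiliary results}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) Taking coordinate vectors for \(\bm v\) gives \(\|\bm s_j\|^2\prec n\). Fix \(\tau>0\). With very high probability, every \(\bm s_j\) equals \(\bar{\bm s}_j=\bm s_j\mathbf 1(\|\bm s_j\|^2\le n^{1+\tau})\). Let \(\bm v\) be a top unit eigenvector of \(\Sigma=\E[\bar{\bm s}_1\bar{\bm s}_1^\ast\mid\mathcal F]\). By Markov's inequality, with very high probability,
\[
\|\Sigma\|\le n^\tau+n^{1+\tau}\,\Prob\bigl((\bm v^\ast\bm s_1)^2>n^\tau\mid\mathcal F\bigr)\le2n^\tau .
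\]
Apply~\eqref{eq:chernoff} to \(\bar{\bm s}_j\bar{\bm s}_j^\ast\), conditionally on \(\mathcal F\), with \(L=n^{1+\tau}\) and \(T=n^{1+2\tau}\).

(ii) The first bound is Markov's inequality. For independent centred variables \(\xi_k\) with bounded moments and a deterministic \(\bm v\), \eqref{eq:ES} and Minkowski's inequality give \(\sum_kv_k\xi_k\prec\|\bm v\|\). This proves the second bound, and the third follows from (i).

(iii) Truncating the coordinates at \(n^{1/6}\) changes \(\bm x\) with probability \(O(n^{-D})\), and changes \(\E\bm u^\ast\bm x\) by \(O(n^{-D})\). The summands are then bounded by \(n^{-1/6}\), so Bernstein's inequality gives the claim for \(T\le n^{1/6}\). For larger \(T\), use the bound at \(T=n^{1/6}\).
\end{proof}

\section{General activation functions}\label{app:general}
\begin{proof}[Proof of Theorem~\ref{thm:limit} without~\eqref{eq:growth}]
Let \(Z=n^{-1/2}\sum_kW_{1k}X_{k1}\). For \(\rho\in C^1\), put \(N(\rho)=\E\rho(\zeta)^2+\E|\rho'(\zeta)|\). We first show that
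\begin{equation}\label{eq:transfer}
\E\min(\rho(Z)^2,n)\le CN(\rho)+o(1).
\end{equation}
Truncate the products \(W_{1k}X_{k1}\) at \(n^{1/4}\). The resulting sum \(\bar Z\) equals \(Z\) with very high probability. For \(|T|\le2\log n\), Taylor expansion gives \(\E e^{T\bar Z}\le Ce^{T^2/2}\). In particular, \(n\Prob(|\bar Z|>\log n)\to0\).

Under the law tilted by \(e^{T\bar Z}\), the truncated products are i.i.d.\ with variance \(1+o(1)\) and bounded third absolute moment. By the Berry--Esseen theorem, \(\bar Z\) then lies in \(I=[T,T+n^{-1/2}]\) with probability \(O(n^{-1/2})\). Undoing the tilt,
\[
\Prob(\bar Z\in I)\le Cn^{-1/2}e^{-T^2/2}\le C\,\Prob(\zeta\in I).
\]
For \(x,x'\in I\) we have \(\min(\rho(x)^2,n)\le2\rho(x')^2+2\sqrt n\int_I|\rho'|\). Integrate over \(x'\in I\) against the Gaussian density, which varies by a bounded factor on \(I\). This gives
\[
\Prob(\bar Z\in I)\,\sup_I\min(\rho^2,n)\le C\,\E\bigl[(\rho(\zeta)^2+|\rho'(\zeta)|)\mathbf 1(\zeta\in I)\bigr].
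\]
Summing over consecutive intervals covering \([-\log n,\log n]\) proves~\eqref{eq:transfer}.

For \(0<\tau<1\), cut off, mollify and recentre \(f\) to obtain \(f_\tau\) satisfying~\eqref{eq:growth} and \(N(f-f_\tau)\le\tau\). Write \(Y-Y_\tau=E_1+E_2\), where \(E_2\) contains the entries of modulus greater than \(\sqrt n\). By~\eqref{eq:transfer}, for large \(n\),
\[
\E\|E_1\|_F^2\le Cn^2\tau,\qquad \E\rank E_2\le Cn\tau .
\]
The Hoffman--Wielandt and interlacing inequalities for singular values give
\[
\E|g-g_\tau|\le\frac{C_z}n\,\E\bigl(\|E_1\|_F+\rank E_2\bigr)\le C_z\sqrt\tau .
\]
Changing one row of \(W\) or one column of \(X\) changes \(Y\) by rank at most one, and hence \(g\) by \(O_z(1/n)\). By the bounded differences inequality, \(g-\E g\to0\) almost surely.

The limiting measures \(\mu_\tau\) for \(f_\tau\) have bounded means. As \(\tau\to0\), each of their limit points solves \(\Q=0\) with the parameters of \(f\). By the uniqueness proved in Appendix~\ref{app:derive}, they converge to a single measure \(\mu\). It follows that, for each \(z\), \(g(z)\) converges almost surely to the Stieltjes transform of \(\mu\).
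\end{proof}

\begin{rmk}[A polynomial rate needs a growth condition]
Let \(f=\sum_{k\ge1}\rho_k\), where \(\rho_k\) is smooth, even and supported in \(T_k\le|x|\le T_k+1\), with \(T_k=(\log N_k)^{2/3}\) and
\[
\E\rho_k(\zeta)=0,\qquad \E\rho_k(\zeta)^2=2^{-k},\qquad \E|\rho_k'(\zeta)|\le2^{-k}.
\]
For large \(T_k\) this is achieved by a bump of height \(e^{T_k^2/4+O(T_k)}\). Choose \(N_k\ge2^{k^2}\) inductively, so large that the supports are disjoint and that, at \(n_1=N_k\), the following hold with probability at least \(1-2^{-k}\):
\begin{itemize}[itemsep=0pt]
\item all entries of \(UX\) have modulus less than \(T_k\), by Lemma~\ref{lem:basic};
\item the partial sum \(\sum_{l<k}\rho_l\) satisfies \(|\Q|\le4^{-k}\) at \(z=\mathrm i\), by Theorem~\ref{thm:main}.
\end{itemize}
On this event, \(f\) and the partial sum produce the same matrix. Both have \(\theta_2=0\), while their values of \(\theta_1\) differ by at least \(2^{-k}\), even if \(f\) is first cut off at \(\log n_0\). By Theorem~\ref{thm:limit}, \(p=-zg\wt g\) has a nonzero limit at \(z=\mathrm i\). So almost surely, for large \(k\), the function \(f\) gives \(|\Q|\ge c2^{-k}\ge cN_k^{-1/k}\) at \(n_1=N_k\). No bound \(n_1^{-\delta}\) holds.
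\end{rmk}

\end{document}
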